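# On the least degrees of freedom of a convex constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares estimation under a fixed closed convex constraint in a normal linear model with $p$ linearly independent predictors. We ask how small the degrees of freedom can be if the constraint is inactive with probability at least $\alpha$. The infimum is shown to be $p-\sqrt{p/2}\,\Psi(\Phi^{-1}(\alpha))+O(\log(e/\alpha))$, where $\Psi(a)=E(\xi-a)_+$ for a standard normal $\xi$. A ball around the true parameter attains this value within the error term. For $\alpha=e^{-cp}$ we find the limit of the infimum divided by $p$. In this range circular cones are asymptotically optimal and the ball is not, and the limit vanishes exactly when $c\ge\sqrt2-1+\log(1+\sqrt2)$. Among constraints symmetric about the true parameter, the ball remains asymptotically optimal. As a by-product, the unbiased estimator of the degrees of freedom has variance at most $p/2$, and the constant $1/2$ is best possible.

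Keywords: average codimension, circular cone, degrees of freedom, group Lasso, isoperimetric inequality, Lasso, Stein's lemma, transportation inequality.

Running title: Least degrees of freedom of a convex constraint

## 1 Introduction

A constraint on regression coefficients lowers the degrees of freedom of the fit. A constraint that the data always satisfy lowers nothing. This paper determines the trade-off between how often a constraint binds and how many degrees of freedom it can remove.

Consider the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),$$
where $X$ has rank $p$. Let $\hat\beta^\circ$ be the ordinary least squares (OLS) estimator. For a nonempty closed convex set $K\subset\mathbb R^p$, let $\hat\beta_K$ minimize $|y-Xb|^2$ over $b\in K$, and put $\hat\mu_K=X\hat\beta_K$. The degrees of freedom are
$$df(K)=\sum_{i=1}^n\operatorname{cov}(\hat\mu_{K,i},y_i)/\sigma^2 .$$

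Extending Meyer and Woodroofe [17], Kato [11] gave a geometric unbiased estimator $\widehat{df}$ of $df(K)$ when $\partial K$ is piecewise smooth. It equals $p$ if $\hat\beta^\circ\in K$. Otherwise
$$\widehat{df}=\sum_{j=1}^{p-m}\frac1{1+\kappa_j},\tag{1.1}$$
where $m\geq1$ is the dimension of the normal cone at $\hat\beta_K$, and the $\kappa_j\ge0$ are the eigenvalues of the second fundamental form along $\hat\beta^\circ-\hat\beta_K$. The quantity $p-\widehat{df}$ is the average codimension of Kuriki and Takemura [14].

If $P(\hat\beta^\circ\in K)=\alpha$, the two cases of this formula give
$$\alpha p\le df(K)\le p-(1-\alpha).$$
Half-spaces attain the upper bound. The lower bound ignores (1.1) altogether, although a convex set of large probability cannot be sharply curved everywhere. We therefore study
$$D(p,\alpha)=\inf\{df(K)\mid K\text{ closed and convex},\ P(\hat\beta^\circ\in K)\ge\alpha\}.\tag{1.2}$$
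This number does not depend on $X$, $\beta$ or $\sigma$. We determine it up to an additive constant for fixed $\alpha$, and to first order for exponentially small $\alpha$. For example,
$$D(p,1/2)=p-\sqrt{p/(4\pi)}+O(1).$$
We do not identify an exact minimizer for finite $p$.

Problem (1.2) does not seem to have been considered. For cones with apex $\beta$, $df(K)$ is the statistical dimension of Amelunxen et al. [1] and is determined by the mean squared distance to $K$. Spherical isoperimetry then shows that circular cones are extremal. See Gao et al. [9] for the related Urysohn inequality, and [23] for further extremal properties of these cones. For general $K$, the distance alone does not determine $df(K)$, and $df(K)$ is not even monotone in $K$ (Kaufman and Rosset [12]). Pathak and Zhivotovskiy [18] give small-noise estimates for projections in terms of the inradius.

The best general bound we know follows from the Cauchy–Schwarz inequality and Talagrand's inequality [20]. It reads $\alpha\le\exp\{-(p-df)^2/(2p)\}$. We show that the factor 2 can be removed, and we find the optimal exponent.

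The paper is arranged as follows. Section 2 reduces the problem to a canonical form and lists the tools. Section 3 proves the lower bounds and states the solution. Section 4 treats balls and circular cones, which give the matching upper bounds, and evaluates the Lasso and the group Lasso. Section 5 lists what remains open.

## 2 Canonical form and Gaussian inequalities

Put $V=X'X$ and $Z=V^{1/2}(\hat\beta^\circ-\beta)/\sigma$, and replace $K$ by $V^{1/2}(K-\beta)/\sigma$. Then $Z$ has the standard normal law $\gamma$ on $\mathbb R^p$, the true parameter is the origin, and $P(\hat\beta^\circ\in K)$ becomes $\gamma(K)$. We use these coordinates from now on.

Let $\Pi$ be the Euclidean projection onto $K$ and $d(x)=|x-\Pi(x)|$. The map $\Pi$ is the gradient of a convex function, and the reflection $N=2\Pi-I$ is 1-Lipschitz. Hence $\nabla\Pi$ is almost everywhere symmetric with eigenvalues in $[0,1]$. Put $\widehat{df}=\operatorname{tr}\nabla\Pi(Z)$. Stein's lemma [19] gives
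$$df(K)=E\,\widehat{df}=E[Z\cdot\Pi(Z)],\qquad p-df(K)=E[Z\cdot(Z-\Pi(Z))].\tag{2.1}$$
No smoothness of $\partial K$ is required. We call $K$ *centered* if $\gamma(K)>0$ and $E(Z\mid Z\in K)=0$. Symmetric sets of positive measure are centered.

Throughout, $\xi\sim N(0,1)$ has distribution function $\Phi$, and
$$a=\Phi^{-1}(\alpha),\qquad \Psi(a)=E(\xi-a)_+ .$$
The letter $C$ denotes absolute constants. We use three known results.

**Lemma 2.1** (Talagrand [20], in the dual form of Bobkov and Götze [4]). *Let $g$ be continuous and $\gamma$-integrable, and put $Qg(y)=\inf_x\{g(x)+|x-y|^2/2\}$. Then $Ee^{Qg(Z)}\le e^{Eg(Z)}$.*

**Lemma 2.2** (Gaussian isoperimetry; Bakry and Ledoux [2]). *Consider either $(\mathbb R^p,\gamma)$ or, for $p\ge3$, the Riemannian product of the Gaussian line with the uniformly weighted sphere of dimension $p-1$ and radius $\sqrt{p-2}$. In either space, the distance from a random point to a closed set of probability at least $\alpha$ is stochastically smaller than $(\xi-a)_+$.*

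The sphere in this lemma has Ricci curvature 1.

**Lemma 2.3** (Caffarelli [6]). *Let the probability measure $\nu$ have density $e^{-W}$, where $W(x)-|x|^2/2$ is convex with values in $(-\infty,\infty]$. Then $\nu$ is the image of $\gamma$ under a 1-Lipschitz gradient of a convex function.*

## 3 Main results

### 3.1 An exponential bound

The first lemma combines the reflection $N$ with a change of variables. Allowing a dilation in Talagrand's inequality is also what underlies the dimensional inequalities of Bolley et al. [5].

**Lemma 3.1.** *Let $b\in\mathbb R$, and suppose $S=I+bN$ is one-to-one on a Borel set $A$. Then*
$$E\big[\,|\det(I+b\nabla N(Z))|\,;\ Z\in A\big]\le\exp\{b(2\,df(K)-p)+pb^2/2\}.\tag{3.1}$$

*Proof.* Put $g(x)=b\,x\cdot N(x)+b^2|x|^2/2$. By (2.1), $Eg(Z)$ is the exponent in (3.1). For all $x$ and $y$,
$$b\,x\cdot N(y)\le b\,x\cdot N(x)+|b||x||x-y|\le g(x)+\tfrac12|x-y|^2 .$$
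Adding $x\cdot y$ gives $x\cdot S(y)\le g(x)+|x|^2/2+|y|^2/2$. Therefore
$$Qg(S(y))\ge\tfrac12|S(y)|^2-\tfrac12|y|^2 .$$
The area formula for the Lipschitz map $S$ now yields
$$\int_{S(A)}e^{Qg}\,d\gamma\ge\int_A|\det\nabla S|\,d\gamma ,$$
and Lemma 2.1 completes the proof. □

Define the increasing functions
$$\Lambda(s)=s^2-2s+s\sqrt{1+s^2}+\log\big(s+\sqrt{1+s^2}\big),\qquad 0\le s\le1,$$
$$\Lambda_0(s)=\tfrac12s^2-s-\log(1-s),\qquad 0\le s<1 .$$
Both vanish at 0, and
$$\Lambda'(s)=2\big(s+\sqrt{1+s^2}-1\big),\qquad \Lambda_0'(s)=2s+\frac{s^2}{1-s}.$$
Hence $s^2<\Lambda(s)<\Lambda_0(s)$ for $0<s<1$.

**Theorem 3.1.** *Let $K\subset\mathbb R^p$ be nonempty, closed and convex, and put $s=1-df(K)/p$. Then*
$$\gamma(K)\le e^{-p\Lambda(s)}\le\exp\{-(p-df(K))^2/p\}.\tag{3.2}$$
*If $K$ is centered, then $s<1$ and*
$$\gamma(K)\le e^{-p\Lambda_0(s)}.\tag{3.3}$$

*Proof.* Take $A=K$ and $b\ge0$ in Lemma 3.1. On $K$ we have $S(y)=(1+b)y$, and $\nabla N=I$ almost everywhere on $K$. Thus
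$$-p^{-1}\log\gamma(K)\ge\log(1+b)+(2s-1)b-b^2/2 .$$
The right side is maximal at $b=s+\sqrt{1+s^2}-1$. The maximum vanishes at $s=0$ and has derivative $2b$ in $s$, so it equals $\Lambda(s)$. This proves (3.2). For (3.3), see Appendix A.1. □

Lemma 3.1 also controls the fluctuations of $\widehat{df}$.

**Corollary 3.1.** *For every nonempty closed convex $K\subset\mathbb R^p$ and $0<\varepsilon<1$,*
$$\operatorname{var}(\widehat{df})\le\frac p2,\qquad P\big(|\widehat{df}-df(K)|\ge\varepsilon p\big)\le2e^{-p(\varepsilon^2-\varepsilon^3/3)}.$$

*Proof.* If $|b|<1$, then $S$ is one-to-one on $\mathbb R^p$ and its Jacobian is positive. Put $B=\nabla N(Z)$, so that $\operatorname{tr}B=2\widehat{df}-p$. With $A=\mathbb R^p$, the two sides of (3.1) agree to first order at $b=0$. Comparing the second-order terms gives
$$\operatorname{var}(\operatorname{tr}B)\le p+E\operatorname{tr}B^2\le2p,$$
which is the first assertion.

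Let $0<b<1$ and $\theta=\log\{(1+b)/(1-b)\}$, so that $\theta\ge2b$. If $\lambda_i$ are the eigenvalues of $\nabla\Pi(Z)$, then
$$\det(I+bB)=\prod_i\{(1-\lambda_i)(1-b)+\lambda_i(1+b)\}\ge(1-b)^pe^{\theta\widehat{df}} .$$
By Markov's inequality and (3.1),
$$-p^{-1}\log P(\widehat{df}\ge df(K)+\varepsilon p)\ge\theta\varepsilon+\log(1-b)+b-b^2/2 .$$
At $b=\varepsilon$ the right side is
$$\varepsilon\log(1+\varepsilon)+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon-\varepsilon^2/2\ge\varepsilon^2-\varepsilon^3/3 .$$
Replacing $b$ by $-b$ interchanges $\widehat{df}$ and $p-\widehat{df}$ and gives the lower tail. □

**Remark 3.1.** The second-order Stein formula of Bellec and Zhang [3] gives the variance bound $2p$ in this setting. For cones with apex at the origin, see the concentration inequalities of McCoy and Tropp [16]. Section 4.1 shows that the constant $1/2$ cannot be lowered.

### 3.2 An isoperimetric bound

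For fixed $\alpha$, Theorem 3.1 gives the correct order $\sqrt p$ of $p-df(K)$, but not the correct constant. The constant comes from the following competition.

The integrand in (2.1) is largest when the normal to $K$ is radial. However, $|Z|$ has variance only about $1/2$, so $Z$ moves less far outside a boundary with radial normal. To balance the two effects we use a metric that stretches the radial direction by about $\sqrt2$. The radial coordinate is the cube-root transformation of Wilson and Hilferty [22].

Let $p\ge3$, $L=\sqrt{p-2}$ and $H=(3/\sqrt2)(p-2/3)^{1/6}$. For $r,r_1>0$ and unit vectors $u,u_1$ at angle $\omega$, define
$$\varrho(ru,r_1u_1)^2=H^2\big(r^{2/3}-r_1^{2/3}\big)^2+L^2\omega^2 .$$
Assume $\gamma(K)\ge\alpha>0$, and let $\delta(x)$ be the $\varrho$-distance from $x\neq0$ to $K\setminus\{0\}$.

**Lemma 3.2.** *The variable $\delta(Z)$ is stochastically smaller than $(\xi-a)_+$.*

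*Proof.* The density of $|Z|^{2/3}$ is proportional to $e^{-W}$ on $(0,\infty)$, where $W(t)=t^3/2-\frac32(p-\frac23)\log t$. By the arithmetic-geometric mean inequality,
$$W''(t)=\frac32\Big(t+t+\frac{p-2/3}{t^2}\Big)\ge\frac92(p-2/3)^{1/3}=H^2 .$$
By Lemma 2.3, $H|Z|^{2/3}$ has the law of $T(\xi)$ for an increasing 1-Lipschitz function $T:\mathbb R\to(0,\infty)$.

The map $(t,Lu)\mapsto(T(t)/H)^{3/2}u$ carries the product measure of Lemma 2.2 to $\gamma$, and it is 1-Lipschitz for $\varrho$. Apply Lemma 2.2 to the inverse image of $K$. □

**Lemma 3.3.** *Let $x\ne0$, $r=|x|$ and $k=\max(1,r/L)$. Then*
$$x\cdot(x-\Pi(x))\le\frac{rk}{\sqrt2}\,\delta(x)+\frac{k^2}2\,\delta(x)^2+d(x)^2 .\tag{3.4}$$

*Proof.* We may assume $x=ru\notin K$. Put $d=d(x)$, $n=(x-\Pi(x))/d$ and $h=n\cdot\Pi(x)$. Then $n\cdot z\le h$ for all $z\in K$, and the left side of (3.4) is
$$d\,(n\cdot x)=d(d+h).$$
If $h\le0$, we are done. So let $h>0$, and write $n\cdot u=\cos\vartheta$ with $0\le\vartheta<\pi/2$.

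Take $z=r_1u_1\in K\setminus\{0\}$, with $u_1$ at angle $\omega$ from $u$, and put $r_2=\min(r,r_1)$. Since $h>0$, we still have $r_2\,n\cdot u_1\le h$. Moreover,
$$n\cdot u_1\ge\cos\vartheta\cos\omega-\sin\vartheta\sin\omega\ge\cos\vartheta-\omega\sin\vartheta-\omega^2/2 .$$
Consequently
$$d=r\cos\vartheta-h\le(r-r_2)\cos\vartheta+r\omega\sin\vartheta+r\omega^2/2 .\tag{3.5}$$

Put $v=H(r^{2/3}-r_2^{2/3})$, $w=L\omega$ and $\varrho=\varrho(x,z)$. Then $v^2+w^2\le\varrho^2$ and $r\omega\le kw$. By convexity of $t\mapsto t^{3/2}$,
$$r-r_2\le\frac{3r^{1/3}v}{2H}=\frac v{\sqrt2}\Big(\frac{r^2}{p-2/3}\Big)^{1/6}\le\frac{kv}{\sqrt2}.$$
Multiply (3.5) by $n\cdot x=r\cos\vartheta$ and apply the Cauchy–Schwarz inequality:
$$d\,(n\cdot x)\le rk\varrho\,\cos\vartheta\,\sqrt{\tfrac12\cos^2\vartheta+\sin^2\vartheta}+\tfrac12k^2\varrho^2 .$$
Finally,
$$\cos^2\vartheta\,\big(\tfrac12\cos^2\vartheta+\sin^2\vartheta\big)=\tfrac12(1-\sin^4\vartheta)\le\tfrac12 .$$
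Taking the infimum over $z$ proves the lemma. □

**Theorem 3.2.** *Let $p\ge3$ and $0<\alpha<1$, and let $K$ be closed and convex with $\gamma(K)\ge\alpha$. Put $M=\{E(\xi-a)_+^4\}^{1/4}$. Then*
$$p-df(K)\le\sqrt{p/2}\,\Psi(a)+\sqrt5\,M+3M^2 .\tag{3.6}$$

*Proof.* Put $R=|Z|$ and $k=\max(1,R/L)$. Then $Rk\le\sqrt p+|R^2-L^2|/L$, and
$$\frac{E(R^2-L^2)^2}{L^2}=\frac{2p+4}{p-2}\le10,\qquad Ek^4\le1+\frac{p(p+2)}{(p-2)^2}\le16 .$$
By Lemmas 3.2 and 2.2, $E\delta(Z)\le\Psi(a)$, and both $\delta(Z)$ and $d(Z)$ have $L^4$-norm at most $M$. The three terms on the right of (3.4) therefore have expectations at most
$$\sqrt{p/2}\,\Psi(a)+\sqrt5\,M,\qquad 2M^2,\qquad M^2 .$$
Now use (2.1). □

### 3.3 The least degrees of freedom

Let $D_0(p,\alpha)$ be the infimum in (1.2) over centered sets. Put
$$c_*=\Lambda(1)=\sqrt2-1+\log(1+\sqrt2)=1.2955\ldots$$

**Theorem 3.3.**

*(i) For all $p\ge1$ and $0<\alpha<1$,*
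$$\Big|D(p,\alpha)-p+\sqrt{p/2}\,\Psi(a)\Big|\le C\log(e/\alpha).$$
*The same estimate holds for the degrees of freedom of the ball about the origin with measure $\alpha$.*

*(ii) Suppose $p^{-1}\log(1/\alpha_p)\to c\in(0,\infty)$ as $p\to\infty$. Then*
$$\frac{D(p,\alpha_p)}p\to1-\Lambda^{-1}(\min(c,c_*)),\qquad \frac{D_0(p,\alpha_p)}p\to1-\Lambda_0^{-1}(c).$$
*The first limit is approached by circular cones and the second by balls about the origin. The first is strictly smaller than the second.*

*Proof.* (i) We have $M\le3^{1/4}+\max(-a,0)$, and $a^2\le2\log(1/\alpha)$ when $a<0$. Hence Theorem 3.2 gives the lower bound on $D$ for $p\geq3$. For $p\le2$ that bound is trivial. The upper bound is Proposition 4.1.

(ii) The lower bounds follow from Theorem 3.1. For the first upper bound, fix $0<s<\Lambda^{-1}(\min(c,c_*))$. The cones of Proposition 4.2 have measure at least $\alpha_p$ for large $p$, and their degrees of freedom are $p(1-s)+o(p)$. Let $s$ increase to its bound. The second upper bound follows in the same way from (4.1). Strictness follows from $\Lambda<\Lambda_0$ and $\Lambda_0^{-1}(c)<1$. □

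**Remark 3.2.** Suppose $\alpha_p$ stays away from 1 and $\log(1/\alpha_p)=o(p)$. Then $\sqrt p\,\Psi(a)$ is of order $\sqrt{p\log(e/\alpha_p)}$ and dominates the error in (i). So the ball removes a fraction $1-o(1)$ of the largest possible number of degrees of freedom. The order of the error in (i) cannot be improved uniformly in $p$ and $\alpha$, because $\Lambda^{-1}(c)=\sqrt c-c/6+o(c)$ as $c\to0$.

**Remark 3.3.** The risk of the fit satisfies
$$E|\hat\mu_K-X\beta|^2/\sigma^2=p-2(p-df(K))+Ed(Z)^2,$$
and $0\le Ed(Z)^2\le C\log(e/\alpha)$ by Lemma 2.2. Hence the largest improvement over OLS available to a convex constraint that is inactive with probability at least $\alpha$ is
$$\sigma^2\big\{\sqrt{2p}\,\Psi(a)+O(\log(e/\alpha))\big\}.$$
This holds even if the constraint is chosen with knowledge of $\beta$.

## 4 Examples

### 4.1 Balls

For the ball of radius $t$ about the origin, $\widehat{df}=(p-1)t/|Z|$ outside the ball (see also Hansen and Sokol [10]). By (2.1),
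$$p-df(K)=E\big[|Z|(|Z|-t)_+\big].$$

**Proposition 4.1.** *If the ball has measure $\alpha$, then $p-df(K)\ge\sqrt{p/2}\,\Psi(a)-C\log(e/\alpha)$.*

*Proof.* See Appendix A.2. □

Now take $t=(1-s)\sqrt p$ with $0<s<1$ fixed. The law of large numbers and Cramér's theorem give
$$df(K)/p\to1-s,\qquad -p^{-1}\log\gamma(K)\to\Lambda_0(s).\tag{4.1}$$
In the same setting $|Z|-\sqrt p$ converges in law to $N(0,1/2)$. The delta method and Fatou's lemma give
$$\liminf_{p\to\infty}\operatorname{var}(\widehat{df})/p\ge(1-s)^2/2 .$$
Letting $s\to0$ shows that the variance constant in Corollary 3.1 is optimal.

### 4.2 Circular cones

Fix $0<s\le1$ and put
$$\rho=\sqrt{1+s^2}-s,\qquad b=\frac1\rho-1,\qquad \tau=\sqrt{\frac{1-\rho}{1+\rho}} .$$
Then $b(1+\rho)=2s$, and $b$ is the maximizer in the proof of Theorem 3.1. Consider
$$K_p=\{(x_1,\tilde x)\in\mathbb R\times\mathbb R^{p-1}\mid |\tilde x|\le\tau x_1+(1-b)\sqrt p\}.$$

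**Proposition 4.2.** *As $p\to\infty$, $df(K_p)/p\to1-s$ and $-p^{-1}\log\gamma(K_p)\to\Lambda(s)$.*

*Proof.* Let $\pi$ be the projection of $\mathbb R^2$ onto the wedge $\{(u,v)\mid |v|\le\tau u+1-b\}$. Put $Y=(Z_1,|\tilde Z|)/\sqrt p$. By rotational symmetry, $Z\cdot\Pi(Z)=p\,Y\cdot\pi(Y)$. Since $Y\to(0,1)$ in $L^2$ and $\pi$ is Lipschitz, $df(K_p)/p$ tends to the second coordinate of $\pi(0,1)$.

The foot of the perpendicular from $(0,1)$ to the line $v=\tau u+1-b$ has second coordinate
$$1-\frac b{1+\tau^2}=1-\frac{b(1+\rho)}2=1-s\ge0 .$$
It therefore lies in the wedge and equals $\pi(0,1)$. This proves the first limit.

Put $g=b\sqrt{1-\rho^2}$. Then $\tau g=b(1-\rho)$ and $b\rho=1-\rho$, so $\tau g+1-b=\rho$. Hence $K_p$ contains $\{x_1\ge g\sqrt p,\ |\tilde x|\le\rho\sqrt p\}$. By independence and Cramér's theorem,
$$\limsup_{p\to\infty}\{-p^{-1}\log\gamma(K_p)\}\le\frac{g^2}2+\frac{\rho^2-1}2-\log\rho=\frac{b^2}2-(1-\rho)+\log(1+b).$$
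Since $(2s-1)b=b^2-(1-\rho)$, the last expression is $\log(1+b)+(2s-1)b-b^2/2=\Lambda(s)$. The reverse inequality follows from (3.2) and the first limit. □

For $s\le3/4$ we have $b\le1$, so the cone contains the true parameter. The ball is thus beaten even among correctly specified constraints.

### 4.3 Lasso and group Lasso

Let $X$ be orthonormal and $\beta=0$. Divide the coordinates into $J$ groups of fixed size $m$, so that $p=mJ$, and take
$$K=\Big\{x\ \Big|\ \sum_{j=1}^J|x_{[j]}|\le t\Big\},$$
with $t$ chosen so that $\gamma(K)$ equals a fixed $\alpha\in(0,1)$. The case $m=1$ is the Lasso. Let $\mu_m$ and $\sigma_m^2$ be the mean and variance of the $\chi_m$ distribution. We claim that, as $J\to\infty$,
$$\frac{p-df(K)}{\sqrt p}\to\frac{\mu_m\sigma_m}{\sqrt m}\,\Psi(a).\tag{4.2}$$

Put $r_j=|Z_{[j]}|$ and $U=(\sum_jr_j-t)_+$. The projection thresholds each group at the level $\lambda\geq0$ that solves $\sum_j\min(r_j,\lambda)=U$. Thus
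$$Z\cdot(Z-\Pi(Z))=\sum_jr_j\min(r_j,\lambda).$$
By the central limit theorem, $U/\sqrt J$ converges in law to $\sigma_m(\xi-a)_+$. Hence $\lambda\to0$ in probability. It follows that $U=\lambda J(1+o_P(1))$, and that the last sum is $\lambda J(\mu_m+o_P(1))$. The sum is at most $|Z|\,d(Z)$, so after division by $\sqrt p$ it is bounded in $L^2$ by Lemma 2.2. This proves (4.2).

The constant $\mu_m\sigma_m/\sqrt m$ is $0.481$ for $m=1$ and $0.581$ for $m=2$. It tends to the optimal value $1/\sqrt2$ as $m\to\infty$. In this setting the Lasso removes about 68% of the degrees of freedom that a convex constraint with the same $\alpha$ can remove.

## 5 Concluding remarks

We have determined the least degrees of freedom of a convex constraint in terms of the probability that it is inactive. The answer is accurate to an additive constant for fixed $\alpha$, and to first order for exponentially small $\alpha$. The extremal shape changes from a ball to a cone between these two ranges.

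Theorem 3.3 rules out the conjecture that the ball is an exact minimizer for all $p$ and $\alpha$. We do not know whether it is an exact minimizer when $\alpha\ge1/2$, or among centered sets. Our proofs use the normality of the errors throughout, and other error distributions are not treated.

## A Appendix

### A.1 Proof of (3.3)

The argument applies the Poincaré inequality to a transport map, as in the stability estimates of Fathi et al. [8].

Let $T$ be the map of Lemma 2.3 that carries $\gamma$ to $\gamma(\cdot\mid K)$, and put $U(x)=x-T(x)$. The Monge–Ampère equation holds almost everywhere (Villani [21, Chapter 4]) and reads
$$-\log\gamma(K)=\tfrac12|T(x)|^2-\tfrac12|x|^2-\log\det\nabla T(x).$$
In particular, the eigenvalues $\eta_1,\dots,\eta_p$ of the symmetric matrix $\nabla U(Z)$ lie in $[0,1)$ almost surely.

We have $|T|^2-|x|^2=|U|^2-2x\cdot U$, and $E[Z\cdot U(Z)]=E\sum_i\eta_i$ by Stein's lemma. Taking expectations gives
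$$-\log\gamma(K)=\tfrac12E|U(Z)|^2+E\sum_i\psi(\eta_i),\qquad \psi(\eta)=-\eta-\log(1-\eta).$$

Put $w^2=E|U(Z)|^2/p$. Since $K$ is centered, $EU(Z)=0$, and the Gaussian Poincaré inequality gives
$$w^2\le p^{-1}E\sum_i\eta_i^2<1 .$$
The function $v\mapsto\psi(\sqrt v)=\sum_{j\ge2}v^{j/2}/j$ is increasing and convex on $[0,1)$. By Jensen's inequality,
$$-\log\gamma(K)\ge p\{w^2/2+\psi(w)\}=p\Lambda_0(w).$$
Finally, $T(Z)\in K$ implies $d(Z)\le|U(Z)|$. By (2.1) and the Cauchy–Schwarz inequality, $ps\le E[|Z|\,|U(Z)|]\le pw$. Since $\Lambda_0$ is increasing, (3.3) follows. □

### A.2 Proof of Proposition 4.1

Put $Y=(|Z|^2-p)/\sqrt{2p}$, and let $q$ be its $\alpha$-quantile. Since $r(r-t)_+\ge(r^2-t^2)_+/2$,
$$p-df(K)\ge\sqrt{p/2}\;E(Y-q)_+ .$$
We use two classical facts about $Y$.

First, the $L^1$ distance between its distribution function and $\Phi$ is at most $C/\sqrt p$ (Esseen [7]). Hence $E(Y-q)_+\ge\Psi(q)-C/\sqrt p$.

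Second, there is an absolute $\varepsilon>0$ such that, for large $p$,
$$|q-a|\le C(1+q^2)/\sqrt p\quad\text{whenever }|q|\le\varepsilon\sqrt p$$
(Komlós et al. [13]; see Mason and Zhou [15]). Decrease $\varepsilon$ so that $C\varepsilon\le1/4$ and $\varepsilon<1/2$. Since $q$ is increasing in $a$, for $p$ larger than an absolute constant $p_0$ the condition $|a|<\varepsilon\sqrt p/2$ implies $|q|\le\varepsilon\sqrt p$ and $|q|\le2|a|+1$. In that range, $|q-a|\le C(1+a^2)/\sqrt p$.

The function $\Psi$ is convex and $\Psi'(a)=-(1-\alpha)$. In the same range, therefore,
$$\Psi(q)\ge\Psi(a)-\frac{C(1-\alpha)(1+a^2)}{\sqrt p}\ge\Psi(a)-\frac{C\log(e/\alpha)}{\sqrt p},$$
which gives the assertion.

In the remaining cases, $p\le p_0$ or $|a|\ge\varepsilon\sqrt p/2$, we have $\sqrt p\,\Psi(a)\le C\log(e/\alpha)$. This follows from $\Psi(a)\le e^{-a^2/2}$ for $a\ge0$ and $\Psi(a)\le1+|a|$ for $a<0$. The assertion then holds because $df(K)\le p$. □

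## References

[1] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224-294.

[2] Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123**, 259-281.

[3] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

[4] Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1-28.

[5] Bolley, F., Gentil, I. and Guillin, A. (2018). Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp–Lieb inequalities. *Ann. Probab.* **46**, 261-301.

[6] Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**, 547-563.

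[7] Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm* **121**.

[8] Fathi, M., Indrei, E. and Ledoux, M. (2016). Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete Contin. Dyn. Syst.* **36**, 6835-6853.

[9] Gao, F., Hug, D. and Schneider, R. (2003). Intrinsic volumes and polar sets in spherical space. *Math. Notae* **41**, 159-176.

[10] Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

[11] Kato, K. (2009). On the degrees of freedom in shrinkage estimation. *J. Multivariate Anal.* **100**, 1338-1352.

[12] Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika* **101**, 771-784.

[13] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111-131.

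[14] Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* **75**, 79-111.

[15] Mason, D. M. and Zhou, H. H. (2012). Quantile coupling inequalities and their applications. *Probab. Surv.* **9**, 439-479.

[16] McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51**, 926-963.

[17] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083-1104.

[18] Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

[19] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

[20] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587-600.

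[21] Villani, C. (2003). *Topics in Optimal Transportation*. Amer. Math. Soc., Providence.

[22] Wilson, E. B. and Hilferty, M. M. (1931). The distribution of chi-square. *Proc. Natl. Acad. Sci. USA* **17**, 684-688.

[23] Extremal properties of circular cones (2026). arXiv:2612.27645.
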